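# GENERALIZED SEQUENTIAL NORMAL COMPACTNESS OF SUBSMOOTH SETS AND THE GEOMETRY OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a given finite product of Banach spaces, we determine which generalized sequential normal compactness assumptions yield the exact extremal principle, and the intersection rule under the normal qualification condition, for all pairs of closed convex or subsmooth sets. The answer depends on the factors. For such sets, the strong partial normal compactness assumption in the known intersection rule can be deleted exactly when the factors involved are *conically incomparable*, a property of sequences in their duals. Thus it can be deleted in $\ell_p\times\ell_q$ $(1<p,q<\infty)$ if and only if $p\ne q$, and never in a product of two nonreflexive Asplund spaces. The proofs rest on a convex model that retains the normal compactness properties of a subsmooth set.

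2020 *Mathematics Subject Classification.* Primary: 49J52; Secondary: 49J53, 46B20.

*Key words and phrases.* Variational analysis, generalized sequential normal compactness, subsmooth set, transversality, incomparable Banach spaces.

## 1. Introduction and preliminaries

In infinite dimensions, the exact rules of generalized differentiation in [11] use two kinds of hypotheses. One is a qualification condition at the reference point. The other is a normal compactness condition, which keeps unit normals from vanishing in the weak-star limit. The latter has been weakened several times, from the compactly epi-Lipschitzian property [3] to the partial conditions used in [12, 13] and the generalized sequential normal compactness (GSNC) of [15, 17]. Wang, Yang and Long [16] developed the GSNC calculus in Asplund spaces.

One asymmetric assumption has survived these steps. If two sets in $X_1\times X_2$ are partially sequentially normally compact (PSNC) with respect to $X_1$ and $X_2$ respectively, the rules require one of them to be *strongly* PSNC; see [11, Theorem 3.4] and assumption (ii) in [16, Theorems 2.1 and 3.1]. The difference is substantial. The graph of every bounded linear operator between reflexive spaces is PSNC with respect to the domain, but it is strongly PSNC only if the operator is compact.

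In this paper we find exactly which GSNC assumptions give the intersection rule and the exact extremal principle for all pairs of closed subsmooth sets (Theorem 3.4). This class contains the closed convex sets, the graphs of $C^1$ mappings and the prox-regular subsets of Hilbert spaces. No Asplund assumption is needed. The result produces rules that are false for general closed sets, in which the geometry of the factors replaces strong PSNC.

The closest antecedents of this phenomenon are linear. They are Pitt's compactness theorem (see [10]), Rosenthal's theorem that the sum of two totally incomparable closed subspaces is closed [14], and its counterpart for quotients by González and Onieva [6]. Absence of a common infinite-dimensional quotient turns out to be insufficient for convex sets. Another approach to the calculus replaces compactness by metric or uniform transversality assumptions [2, 7, 19]. Here transversality is a conclusion.

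All spaces are real Banach spaces, and $\mathbb B,\mathbb B^*$ are the closed unit balls of a space and its dual. We write $\sigma_K$ for the support function of $K$, and $\operatorname{cone}A$ for the set of finite nonnegative combinations of elements of $A$. A product

$$X=\prod_{j\in J}X_j,\qquad J=\{1,\dots,m\},\tag{1.1}$$

carries the maximum norm, and $\pi_j\colon X^*\to X_j^*$ are the coordinate projections. For $x\in\Omega\subset X$ and $\varepsilon\ge0$, let

$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{\Omega\ni y\to x}\frac{\langle x^*,y-x\rangle}{\|y-x\|}\le\varepsilon\Big\}.$$

This set is $X^*$ at an isolated point.

A bounded sequence $(x_k^*)$ is called *asymptotically normal* to $\Omega$ at $\bar x$ if $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ for some $\varepsilon_k\downarrow0$ and $x_k\to\bar x$ in $\Omega$. This property is preserved by subsequences, positive multiples and norm-null perturbations. The weak-star limits of such sequences form the Mordukhovich normal cone $N(\bar x;\Omega)$.

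**Definition 1.1** ([15, 16])**.** Let $I,I'\subset J$. The set $\Omega$ is *GSNC* at $\bar x$ with respect to $I$ through $I'$ if every weak-star null asymptotically normal sequence satisfies

$$\big[\|\pi_jx_k^*\|\to0\ \ (j\in I')\big]\Longrightarrow\big[\|\pi_jx_k^*\|\to0\ \ (j\in I)\big].$$

The cases $I'=J\setminus I$ and $I'=\emptyset$ are called *PSNC* and *strongly PSNC* with respect to $I$.

Let $N_C$ denote the Clarke normal cone.

**Definition 1.2** ([1])**.** A closed set $\Omega$ is *subsmooth* at $\bar x\in\Omega$ if there is a function $\omega\ge0$, with $\omega(r)\to0$ as $r\downarrow0$, such that

$$\langle x^*,y-x\rangle\le\omega(r)\|x^*\|\,\|y-x\|\tag{1.2}$$

for all $r>0$, $x,y\in\Omega\cap(\bar x+r\mathbb B)$ and $x^*\in N_C(x;\Omega)$.

For $\bar x\in\Omega_1\cap\Omega_2$, the *normal qualification condition* is

$$N(\bar x;\Omega_1)\cap[-N(\bar x;\Omega_2)]=\{0\},\tag{1.3}$$

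and the *intersection rule* is

$$N(\bar x;\Omega_1\cap\Omega_2)\subset N(\bar x;\Omega_1)+N(\bar x;\Omega_2).\tag{1.4}$$

The point $\bar x$ is *locally extremal* if $\Omega_1\cap(\Omega_2+a_k)\cap U=\emptyset$ for some neighborhood $U$ of $\bar x$ and some $a_k\to0$. The *exact extremal principle* asserts that (1.3) fails at a locally extremal point.

The sets are *transversal* at $\bar x$ if there are $\gamma,\delta>0$ such that, for all $x_i\in\Omega_i\cap(\bar x+\delta\mathbb B)$ and $a\in\delta\mathbb B$, there exist $y_i\in\Omega_i$ with

$$y_1-y_2=a,\qquad \gamma\|y_i-x_i\|\le\|x_1-x_2-a\|\quad(i=1,2).\tag{1.5}$$

Taking $x_i=\bar x$ shows that transversality excludes local extremality.

The following property of the factors will decide which rules hold.

**Definition 1.3.** A sequence $(u_k)$ of nonzero functionals is *conically null* if every bounded sequence $z_n\in\operatorname{cone}\{u_k\mid k\ge n\}$ is weak-star null. A nonempty finite family of spaces $\{X_j\mid j\in S\}$ is *conically comparable* if there are conically null sequences $(u_{jk})_k\subset X_j^*$ and $L>0$ such that

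$$\Big\|\sum_k a_ku_{ik}\Big\|\le L\Big\|\sum_k a_ku_{jk}\Big\|\qquad(i,j\in S)\tag{1.6}$$

for all finitely supported sequences $a_k\ge0$. Otherwise the family is *conically incomparable*.

Comparability is an isomorphic invariant and passes to nonempty subfamilies. For a single space, it means that the dual contains a conically null sequence.

We use Ekeland's principle and the following facts about the Clarke subdifferential $\partial_C$ of locally Lipschitz functions [5, Chapter 2].

- It satisfies $\partial_C(f+g)\subset\partial_Cf+\partial_Cg$ and agrees with the convex subdifferential for convex functions.
- At a local minimizer $x$ of $f$ on $\Omega$, one has $0\in\partial_Cf(x)+N_C(x;\Omega)$.
- For $x\in\Omega$, one has $\partial_C\operatorname{dist}(\cdot,\Omega)(x)\subset N_C(x;\Omega)\cap\mathbb B^*$.
- The Clarke normal cone to a product is the product of the normal cones.

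We also use the Krein–Šmulian theorem: a convex subset of $X^*$ is weak-star closed if its intersections with closed balls are. Finally, for a weak-star closed convex cone $C\subset X^*$ with polar cone $C^\circ\subset X$, separation gives

$$\operatorname{dist}(x^*,C)=\sigma_{C^\circ\cap\mathbb B}(x^*).\tag{1.7}$$

Section 2 constructs the convex model, section 3 proves the classification, and section 4 derives further calculus rules.

## 2. Convex models of subsmooth sets

In the proofs of this section we take $\bar x=0$. Let $\Omega$ be closed and subsmooth at $0$, and put

$$s_r(x^*):=r^{-1}\sigma_{\Omega\cap r\mathbb B}(x^*),$$

$$A_n:=\{x^*\in\mathbb B^*\mid s_{1/i}(x^*)\le\omega(1/i)+1/i\ \text{ for }1\le i\le n\}.$$

The sets $A_n$ are decreasing, convex and weak-star compact, and $A_n\supset n^{-1}\mathbb B^*$.

**Lemma 2.1.** *For a sequence $(x_k^*)\subset\mathbb B^*$, the following are equivalent:*

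(a) *it is asymptotically normal to $\Omega$ at $0$;*

(b) *$\operatorname{dist}(x_k^*,N_C(x_k;\Omega))\to0$ for some $x_k\to0$ in $\Omega$;*

(c) *for each $n$, it lies eventually in $A_n$.*

*Proof.* (a)⇒(b). The Clarke tangent cone lies in the contingent cone. Hence an $\varepsilon$-normal $x^*$ at $x$ satisfies $\langle x^*,v\rangle\le\varepsilon\|v\|$ for all Clarke tangent vectors $v$. By (1.7), $\operatorname{dist}(x^*,N_C(x;\Omega))\le\varepsilon$.

(b)⇒(c). For fixed $r$, (1.2) gives $\langle x_k^*,y\rangle\le\omega(r)r+o(1)$ uniformly in $y\in\Omega\cap r\mathbb B$. Thus $\limsup_k s_r(x_k^*)\le\omega(r)$.

(c)⇒(a). Put $\theta_n:=(\omega(1/n)+1/n)^{1/2}$, and let $x^*\in A_n$ with $\theta_n<1$. The origin minimizes $-x^*$ on $\Omega\cap n^{-1}\mathbb B$ to within $\theta_n^2/n$. Ekeland's principle gives $x\in\Omega$ with $\|x\|\le\theta_n/n<1/n$ and $x^*\in\widehat N_{\theta_n}(x;\Omega)$. Apply this to $x_k^*\in A_{n_k}$, where $n_k\to\infty$. □

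By scaling, (a) and (b) are equivalent for all bounded sequences.

A *convex model* of $\Omega$ at $\bar x$ is a bounded closed convex set $K\ni0$ such that, for bounded sequences,

$$(x_k^*)\text{ is asymptotically normal to }\Omega\text{ at }\bar x\iff\sigma_K(x_k^*)\to0.\tag{2.1}$$

A bounded closed convex set $K\ni0$ is its own model at $0$. Indeed, $x^*\in\widehat N_\varepsilon(x;K)$ implies $\sigma_K(x^*)\le\varepsilon\operatorname{diam}K+\|x^*\|\|x\|$ by convexity, and the converse follows from $s_r\le\sigma_K/r$ and Lemma 2.1.

The tangent cone does not determine a model. For example, the set $\{x\in\ell_2\mid |x_k|\le2^{-k}\text{ for all }k\}$ has tangent cone $\ell_2$ at $0$, although the unit vectors are asymptotically normal to it.

The next proof uses sums of the kind that define mixed topologies [18].

**Theorem 2.2.** *A closed subset $\Omega$ of a Banach space that is subsmooth at $\bar x$ has a convex model there. For every such model $K$,*

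$$N(\bar x;\Omega)=\widehat N_0(\bar x;\Omega)=\{x^*\mid\sigma_K(x^*)=0\},\tag{2.2}$$

*and this cone contains all weak-star cluster points of asymptotically normal sequences.*

*Proof.* For every $n$ there is $l>n$ with $(4A_l)\cap\mathbb B^*\subset A_n$. Otherwise there are $x_l^*\in A_l$ with $4x_l^*\in\mathbb B^*\setminus A_n$ for all $l>n$. Then $(x_l^*)$, and hence $(4x_l^*)$, is asymptotically normal, contrary to Lemma 2.1.

Fix $n$, and choose $n=l_0<l_1<\cdots$ with $(4A_{l_{j+1}})\cap\mathbb B^*\subset A_{l_j}$. Define

$$U_j:=2^jA_{l_j},\qquad Q_0:=U_0,\qquad Q_j:=U_j+\tfrac14(U_1+\dots+U_j)\quad(j\ge1).$$

These sets are convex and weak-star compact, contain $0$, and satisfy $(2U_{j+1})\cap2^j\mathbb B^*\subset U_j$. We claim that

$$Q_{j+1}\cap2^{j-1}\mathbb B^*\subset Q_j\qquad(j\ge0).\tag{2.3}$$

Write an element of the left side as $t+s$, where

$$t\in U_{j+1}+\tfrac14U_{j+1}\subset2U_{j+1},\qquad s\in\tfrac14(U_1+\dots+U_j).$$

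Since $\|s\|\le2^{j-1}$, we have $\|t\|\le2^j$. Thus $t\in U_j$, which proves (2.3).

The set $W_n:=\bigcup_i\bigcap_{j\ge i}Q_j$ is convex. Downward induction in (2.3) gives

$$W_n\cap2^{i-1}\mathbb B^*=2^{i-1}\mathbb B^*\cap\bigcap_{j\ge i}Q_j\qquad(i\ge0).$$

By the Krein–Šmulian theorem, $W_n$ is weak-star closed. Moreover,

$$W_n\cap\tfrac12\mathbb B^*\subset A_n,\qquad 2^{j-2}A_{l_j}\subset W_n\quad(j\ge1).\tag{2.4}$$

Let $K_n:=\{x\in X\mid\langle w,x\rangle\le1\text{ for all }w\in W_n\}$. It is bounded because $W_n$ contains a ball about $0$, and the bipolar theorem gives $W_n=\{\sigma_{K_n}\le1\}$. By (2.4) and Lemma 2.1, a sequence in $\frac12\mathbb B^*$ is asymptotically normal if and only if $\sigma_{K_n}(x_k^*)\to0$ for every $n$.

Choose $c_n>0$ with $c_nK_n\subset2^{-n}\mathbb B$, and let $K$ be the closed convex hull of $\bigcup_nc_nK_n$. Then $\sigma_K=\sup_nc_n\sigma_{K_n}$, and (2.1) follows by scaling.

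Now let $K$ be any model. Since $\sigma_K$ is weak-star lower semicontinuous, it vanishes at all weak-star cluster points of asymptotically normal sequences, in particular on $N(0;\Omega)$. If $\sigma_K(x^*)=0$ and $\|x^*\|\le1$, the constant sequence $x^*$ is asymptotically normal. Lemma 2.1 gives $s_{1/n}(x^*)\to0$, so $x^*\in\widehat N_0(0;\Omega)\subset N(0;\Omega)$. □

By (2.2), applied to constant sequences, the limiting and mixed qualification conditions used in [16] both reduce to (1.3) for subsmooth sets.

Convex models also give an exact criterion for transversality. Its sufficiency part follows the usual Ekeland argument (cf. [7, 19]). A related sufficient condition, in terms of the uniform tangent sets of [8], appears in [2].

**Theorem 2.3.** *Let $\Omega_1,\Omega_2$ be closed and subsmooth at $\bar x\in\Omega_1\cap\Omega_2$, with models $K_1,K_2$, and put*

$$p(x^*):=\sigma_{K_1}(x^*)+\sigma_{K_2}(-x^*).\tag{2.5}$$

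*The sets are transversal at $\bar x$ if and only if $\inf_{\|x^*\|=1}p(x^*)>0$. In this case (1.4) holds with equality, and every sequence asymptotically normal to $\Omega_1\cap\Omega_2$ is a sum of sequences asymptotically normal to $\Omega_1$ and $\Omega_2$.*

*Proof.* Under transversality, (1.5) with $x_i=0$ gives

$$\gamma r\mathbb B\subset(\Omega_1\cap r\mathbb B)-(\Omega_2\cap r\mathbb B)$$

for small $r$. If $p(x_k^*)\to0$ for some unit vectors, Lemma 2.1(c) yields $\gamma\le\omega_1(1/n)+\omega_2(1/n)+2/n$ for all large $n$, where $\omega_i$ is the function in (1.2) for $\Omega_i$. This is impossible.

Conversely, let the infimum be positive. By Lemma 2.1(b), there are $\gamma,\rho>0$ such that

$$\operatorname{dist}(x^*,N_C(y_1;\Omega_1))+\operatorname{dist}(-x^*,N_C(y_2;\Omega_2))>\gamma\tag{2.6}$$

whenever $\|x^*\|=1$ and $y_i\in\Omega_i\cap\rho\mathbb B$. Choose $\delta>0$ with $\delta+3\delta/\gamma\le\rho$.

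Given $x=(x_1,x_2)$ and $a$ as in (1.5), apply Ekeland's principle to $\psi(y):=\|y_1-y_2-a\|$ on $\Omega_1\times\Omega_2$. We obtain a point $y$ that satisfies $\gamma\|y-x\|\le\psi(x)$ and minimizes $\psi+\gamma\|\cdot-y\|$ on this set. In particular, $\|y_i\|\le\rho$. If $\psi(y)>0$, every subgradient of $\psi$ at $y$ has the form $(-x^*,x^*)$ with $\|x^*\|=1$, and Clarke's necessary condition contradicts (2.6). Hence $\psi(y)=0$, proving (1.5).

Taking $a=0$ and $\kappa:=1+1/\gamma$, we obtain, near $0$,

$$\operatorname{dist}(\cdot,\Omega_1\cap\Omega_2)\le\kappa\big[\operatorname{dist}(\cdot,\Omega_1)+\operatorname{dist}(\cdot,\Omega_2)\big].\tag{2.7}$$

Let $x^*\in\widehat N_\varepsilon(x;\Omega_1\cap\Omega_2)$, with $\varepsilon>0$ and $x$ near $0$. The function $-x^*+2\varepsilon\|\cdot-x\|$ has Lipschitz constant $\lambda:=\|x^*\|+2\varepsilon$ and a local minimum on the intersection at $x$. Adding $\lambda$ times the right side of (2.7) makes $x$ an unconstrained local minimizer. Therefore

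$$x^*\in\big[N_C(x;\Omega_1)\cap\lambda\kappa\mathbb B^*\big]+\big[N_C(x;\Omega_2)\cap\lambda\kappa\mathbb B^*\big]+2\varepsilon\mathbb B^*.$$

Lemma 2.1 now gives the decomposition of asymptotically normal sequences. Taking a weak-star cluster point of the pair of summands and using Theorem 2.2 proves (1.4). The reverse inclusion holds for Fréchet normals, and so follows from (2.2). □

## 3. GSNC and the geometry of the factors

We start with a standard selection argument of Mazur's type (cf. [9]).

**Lemma 3.1.** *Every weak-star null sequence bounded away from zero has a subsequence $(u_k)$ such that*

$$\sup_n\Big\|\sum_{k\le n}a_ku_k\Big\|\le4\Big\|\sum_{k=1}^\infty a_ku_k\Big\|\tag{3.1}$$

*whenever the series converges weak-star.*

*Proof.* We may normalize the sequence. Having chosen $u_1,\dots,u_n$, take a finite set $F_n\subset\mathbb B$, containing the preceding ones, such that $\|u\|\le2\max_{x\in F_n}|\langle u,x\rangle|$ on their span. Choose a later term $u_{n+1}$ with $|\langle u_{n+1},x\rangle|\le2^{-n-3}$ on $F_n$.

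Let $u=\sum a_ku_k$, and let $M$ be the left side of (3.1). It is finite by uniform boundedness, and $|a_k|\le2M$. Since $\sum_{k>n}|\langle u_k,x\rangle|\le1/8$ on $F_n$, we get $M\le2\|u\|+M/2$. □

Let $p$ be a weak-star lower semicontinuous sublinear function on $X^*$ with $0\le p\le M\|\cdot\|$ for some $M$. Call a sequence *$p$-critical* if it is normalized and weak-star null, and $p$ tends to zero along it. The next lemma extracts a comparable family of factors from any such sequence.

**Lemma 3.2.** *Let $X$ be as in (1.1). Assume either that $p(x^*)>0$ for all $x^*\ne0$, or that each $X_j$ is separable or reflexive.*

(a) *Every $p$-critical sequence has a conically null subsequence $(w_k)$ such that all normalized sequences $z_n\in\operatorname{cone}\{w_k\mid k\ge n\}$ are $p$-critical.*

(b) *If a $p$-critical sequence exists, then there are a conically comparable family $\{X_j\mid j\in S\}$ and a $p$-critical sequence $(w_k)$ with*

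$$\pi_jw_k=0\quad(j\notin S),\qquad\inf_k\|\pi_jw_k\|>0\quad(j\in S).\tag{3.2}$$

*Proof.* (a) Pass to a subsequence satisfying (3.1) and $\sum p(w_k)<\infty$. Let $z_n\in\operatorname{cone}\{w_k\mid k\ge n\}$ with $\|z_n\|\le1$. Its coefficients lie in $[0,8]$, so

$$p(z_n)\le8\sum_{k\ge n}p(w_k)\to0.$$

Every weak-star cluster point of $(z_n)$ is therefore a zero of $p$. Under the first assumption, $(z_n)$ is weak-star null.

Under the second assumption, there are countable sets $D_j\subset X_j$ such that a bounded sequence in $\operatorname{span}\{\pi_jw_k\mid k\ge1\}$ is weak-star null whenever it tends to zero on $D_j$. If $X_j$ is separable, take a dense set. If it is reflexive, take a set norming the closure of this span, which is separable and weak-star closed. By a diagonal choice, arrange also that $\sum_k|\langle\pi_jw_k,x\rangle|<\infty$ for all $j$ and $x\in D_j$. The bound on the coefficients again shows that $(z_n)$ is weak-star null.

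(b) Choose $S$ of least cardinality such that some $p$-critical sequence vanishes in all coordinates outside $S$. Pass to its subsequence $(w_k)$ given by (a). We claim that, for some $n$ and $L$,

$$\|w\|\le L\|\pi_jw\|\qquad\big(j\in S,\ w\in\operatorname{cone}\{w_k\mid k\ge n\}\big).\tag{3.3}$$

Otherwise, for some $j\in S$, there are unit vectors $z_n\in\operatorname{cone}\{w_k\mid k\ge n\}$ with $\|\pi_jz_n\|\to0$. They form a $p$-critical sequence. Since $p$ is Lipschitz, replacing their $j$-th coordinates by zero and renormalizing gives another one. This contradicts the choice of $S$.

Discard the terms with $k<n$. Then (3.3) gives (3.2), and also (1.6) for $u_{jk}:=\pi_jw_k$. By (3.3), a bounded sequence in the tail cones of $(u_{jk})_k$ is the image under $\pi_j$ of a bounded sequence in the tail cones of $(w_k)$. Hence $(u_{jk})_k$ is conically null for each $j\in S$. □

In the opposite direction, conically null sequences can be realized as normals to convex sets.

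**Lemma 3.3.** *Let $(w_k)\subset X^*$ be normalized and conically null, and suppose that (3.3) holds with $n=1$ for some $S\subset J$. Then there is a bounded closed convex set $K\ni0$ with the following properties at $0$:*

(i) *a subsequence of $(w_k)$ is asymptotically normal to $K$;*

(ii) *every asymptotically normal sequence $(z_k)$ is weak-star null and satisfies $\|z_k\|\le4L\|\pi_jz_k\|+o(1)$ for $j\in S$;*

(iii) *for every such sequence, $\|\pi_jz_k\|\to0$ whenever $\pi_jw_k=0$ for all $k$.*

*Proof.* Pass to a subsequence for which (3.1) holds for $(w_k)$ and for each $(\pi_jw_k)_k$, $j\in S$. Let $C_n$ be the convex cone of sums of weak-star convergent series $\sum_{k\ge n}a_kw_k$ with $a_k\ge0$. The partial sums $z^N$ of $z\in C_1$ satisfy

$$\|z^N\|\le4\|z\|,\qquad\|z^N\|\le L\|\pi_jz^N\|\le4L\|\pi_jz\|\quad(j\in S).$$

Consequently,

$$\|z\|\le4L\|\pi_jz\|\qquad(z\in C_1,\ j\in S).\tag{3.4}$$

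For $x\in X$, let $\tau_n(x)$ be the supremum of $|\langle w,x\rangle|$ over $w\in\mathbb B^*\cap\operatorname{cone}\{w_k\mid k\ge n\}$. Since $(w_k)$ is conically null, $\tau_n(x)\to0$. For $z\in C_n\cap\mathbb B^*$, the bound on the partial sums gives

$$|\langle z,x\rangle|\le4\tau_n(x),\qquad|\langle z-z^N,x\rangle|\le8\tau_{N+1}(x).\tag{3.5}$$

The first inequality shows that $\bigcap_nC_n=\{0\}$.

Suppose that a net in $C_n\cap\mathbb B^*$ converges weak-star to $z$. Its coefficients lie in $[0,8]$, so along a subnet they converge coordinatewise to some $(a_k)$. Passing to the limit in the second inequality of (3.5) shows that $\sum_{k\ge n}a_kw_k$ converges weak-star to $z$. By the Krein–Šmulian theorem, $C_n$ is weak-star closed.

Let $K$ be the closed convex hull of $\bigcup_n2^{-n}(C_n^\circ\cap\mathbb B)$. By (1.7),

$$\sigma_K(z)=\sup_n2^{-n}\operatorname{dist}(z,C_n).$$

Thus $\sigma_K(w_k)\le2^{-k}$, proving (i). Since $\sigma_K$ vanishes only at $0$, every asymptotically normal sequence is weak-star null. Its distance to $C_1$ tends to zero, which gives (iii) and, by (3.4), the estimate in (ii). □

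We can now state the main result. A *system of GSNC assumptions* is a family $\Sigma$ of pairs $(I,I')$ of subsets of $J$. A set *satisfies* $\Sigma$ at a point if it is GSNC there with respect to $I$ through $I'$ for every $(I,I')\in\Sigma$. A nonempty set $S\subset J$ is *compatible* with $\Sigma$ if

$$S\cap I'=\emptyset\ \Longrightarrow\ S\cap I=\emptyset\qquad\text{for all }(I,I')\in\Sigma.$$

**Theorem 3.4.** *Let $X$ as in (1.1) be a product of arbitrary Banach spaces, and let $\Sigma_1,\Sigma_2$ be systems of GSNC assumptions. Consider closed sets $\Omega_i\subset X$ satisfying $\Sigma_i$ at a common point $\bar x$ $(i=1,2)$. The following are equivalent:*

(a) *the family $\{X_j\mid j\in S\}$ is conically incomparable for every $S$ compatible with $\Sigma_1\cup\Sigma_2$;*

(b) *every such pair that is subsmooth at $\bar x$ and satisfies (1.3) is transversal at $\bar x$, and*

$$N(\bar x;\Omega_1\cap\Omega_2)=N(\bar x;\Omega_1)+N(\bar x;\Omega_2);$$

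(c) *(1.3) implies (1.4) for every such pair of convex sets;*

(d) *the exact extremal principle holds at $\bar x$ for every such pair of convex sets.*

*Proof.* (a)⇒(b). Define $p$ by (2.5). By (1.3) and (2.2), it vanishes only at $0$. If the sets are not transversal, Theorem 2.3 gives unit vectors along which $p$ tends to zero. Their only weak-star cluster point is $0$, so they form a $p$-critical sequence.

Take $S$ and $(w_k)$ from Lemma 3.2(b). The sequences $(w_k)$ and $(-w_k)$ are weak-star null and asymptotically normal to $\Omega_1$ and $\Omega_2$, respectively. If $(I,I')\in\Sigma_1\cup\Sigma_2$ and $S\cap I'=\emptyset$, the corresponding GSNC property gives $\|\pi_jw_k\|\to0$ for $j\in I$. By (3.2), $S\cap I=\emptyset$. Thus $S$ is compatible, contrary to (a). The sets are therefore transversal, and Theorem 2.3 gives the equality.

Closed convex sets are subsmooth, and transversality excludes local extremality. Hence (b) implies (c) and (d).

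It remains to disprove (c) and (d) when (a) fails. Let $S$ be compatible, and let $(u_{jk})_k$, $j\in S$, be as in Definition 1.3. Extend $(u_{jk})_{j\in S}$ by zero coordinates and normalize it to obtain $w_k$. This sequence satisfies the assumptions of Lemma 3.3. Let $K$ be the resulting set, and relabel the subsequence in (i) as $(w_k)$.

By (ii), $N(0;K)=\{0\}$. The set $K$ also satisfies every $(I,I')\in\Sigma_1\cup\Sigma_2$ at $0$. If $S\cap I'\ne\emptyset$, this follows from (ii). Otherwise $S\cap I=\emptyset$, and it follows from (iii).

Since $\sigma_K(w_k)\to0$, the set $K$ is not a neighborhood of $0$. By Baire's theorem it is not absorbing, so there is $x_0$ with $tx_0\notin K$ for all $t>0$. As $X$ is infinite-dimensional, we can choose $e^*\ne0$ with $\langle e^*,x_0\rangle=0$. The operator

$$Rx:=-x+\langle e^*,x\rangle x_0$$

has inverse $x\mapsto-x-\langle e^*,x\rangle x_0$. Put $\Omega_1:=K$ and $\Omega_2:=R^{-1}K$. Then

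$$\sigma_{\Omega_2}(z)=\sigma_K(-z-\langle z,x_0\rangle e^*).\tag{3.6}$$

If $(z_k)$ is asymptotically normal to $\Omega_2$, the sequence $-z_k-\langle z_k,x_0\rangle e^*$ is asymptotically normal to $K$, hence weak-star null. Evaluating it at $x_0$ gives $\langle z_k,x_0\rangle\to0$, so $(-z_k)$ is asymptotically normal to $K$. Therefore $N(0;\Omega_2)=\{0\}$ and $\Omega_2$ satisfies $\Sigma_2$. In particular, (1.3) holds.

For $x\in\Omega_1\cap\Omega_2$, convexity gives

$$\tfrac12\langle e^*,x\rangle x_0=\tfrac12(x+Rx)\in K,$$

and hence $\langle e^*,x\rangle\le0$. Thus $0\ne e^*\in N(0;\Omega_1\cap\Omega_2)$, and (c) fails.

Finally, (3.6) gives $\sigma_{\Omega_1-\Omega_2}(w_k)\to0$. Hence there are $a_k\to0$ outside $\Omega_1-\Omega_2$. For them $\Omega_1\cap(\Omega_2+a_k)=\emptyset$, and (d) fails. □

Applied to the assumptions of [16, Theorem 3.1], this tells us exactly when strong PSNC can be deleted for subsmooth sets.

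**Theorem 3.5.** *Let $X$ be as in (1.1), and let $J_1,\dots,J_4$ form a partition of $J$, with empty parts allowed. Consider closed sets $\Omega_1,\Omega_2$, subsmooth at a common point $\bar x$, such that:*

(i) *$\Omega_1$ is GSNC at $\bar x$ with respect to $J_2\cup J_3$ through $J_1$;*

(ii) *$\Omega_2$ is GSNC at $\bar x$ with respect to $J_1\cup J_4$ through $J_2$;*

(iii) *the qualification condition (1.3) holds.*

*If $X_i$ and $X_j$ are conically incomparable for all $i\in J_1$ and $j\in J_2$, then every such pair is transversal and satisfies (1.4) with equality. Otherwise some such pair of convex sets violates both (1.4) and the exact extremal principle.*

*Proof.* A set $S$ meeting both $J_1$ and $J_2$ is compatible. A compatible set missing $J_1$ would miss $J_2\cup J_3$, and then $J_1\cup J_4$, which is impossible. The same holds with $J_1$ and $J_2$ exchanged. Since comparability passes to subfamilies, the assertions follow from Theorem 3.4 and its proof. □

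If the strong PSNC assumption of [16, Theorem 3.1] is added, no compatible set remains. Theorem 3.4 then gives that result for subsmooth sets in all Banach spaces.

Here is a consequence that involves no normal cones. *Let $X,Y$ be conically incomparable, and let $C,D\subset X\times Y$ be closed convex sets containing $0$. Suppose that the projection of $C$ on $X$ and that of $D$ on $Y$ are neighborhoods of $0$. Then either a closed hyperplane separates $C$ and $D$, or $C-D$ is a neighborhood of $0$.* Indeed, the projection of $C\cap\mathbb B$ is absorbing, so Baire's theorem gives $\sigma_{C\cap\mathbb B}(x^*,y^*)\ge c\|x^*\|-\|y^*\|$ for some $c>0$. Thus $C$ is PSNC with respect to $X$. Likewise $D$ is PSNC with respect to $Y$, and Theorem 3.5 applies.

We next decide comparability for several classes of spaces. Recall that a space is *Grothendieck* if weak-star null sequences in its dual are weakly null. Part (iii) below uses the classical link between nonreflexivity and the positive cone of $\ell_1$, due to D. and V. Milman (cf. [4]).

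**Proposition 3.6.**

(i) *Any two distinct spaces among $c_0$ and $\ell_p$ $(1<p<\infty)$ are conically incomparable. So are $c_0$ and any Grothendieck space, in particular any reflexive space.*

(ii) *Finitely many spaces with a common separable infinite-dimensional quotient are conically comparable. This applies to infinite-dimensional Hilbert spaces and the spaces $L^p[0,1]$, $1<p<\infty$.*

(iii) *Finitely many non-Grothendieck spaces, in particular nonreflexive Asplund spaces, are always conically comparable.*

(iv) *Finitely many reflexive spaces with unconditional bases are conically comparable if and only if they have a common infinite-dimensional quotient, up to isomorphism.*

*Proof.* After a common rescaling, the sequences in Definition 1.3 are weak-star null and bounded away from zero.

(i) By the gliding hump argument, such a sequence in $\ell_r$, where $1\le r<\infty$ and $\ell_1=c_0^*$, has a subsequence equivalent to the unit vector basis. Sums of $n$ terms then have norm of order $n^{1/r}$, which excludes (1.6) for different exponents. If one space is $c_0$, then (1.6) makes the convex hull of a subsequence in the other dual bounded away from zero. By Mazur's theorem, that subsequence is not weakly null.

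(ii) The dual of the quotient contains a normalized weak-star null sequence. Lemma 3.2(a), with $p=0$, gives a conically null subsequence. Apply the adjoints of the quotient maps, which are weak-star continuous isomorphic embeddings. The listed spaces all have $\ell_2$ as a quotient.

(iii) In each dual, choose a weak-star null sequence $(u_k)$ with $\langle x^{**},u_k\rangle\ge1$ for some $x^{**}$. For $a_k\ge0$, the norm $\|\sum a_ku_k\|$ lies between two positive multiples of $\sum a_k$. This gives (1.6) and shows that $(u_k)$ is conically null. An Asplund space has a weak-star sequentially compact dual ball. If it is also Grothendieck, it is reflexive by the Eberlein–Šmulian theorem.

(iv) Sufficiency is (ii). For necessity, the duals have unconditional bases, so the Bessaga–Pełczyński selection principle [10] lets us assume that all the sequences are unconditional basic. Then (1.6) extends to all real coefficients, with another constant. The closed spans are isomorphic, and their duals are quotients of the given spaces. □

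By (iii), $c_0$ and the James space are conically comparable. Yet they have no common infinite-dimensional quotient. Its dual would embed in $\ell_1$, hence contain $\ell_1$, and would also embed in the dual of the James space, whose own dual is separable. Conical incomparability therefore differs from the linear notion of [6].

**Example 3.7.** Subsmoothness cannot be omitted from Theorem 3.5. In $\ell_p\times\ell_q$, with any $1<p,q<\infty$, fix a unit vector $e$. For $k\ge3$, put

$$w_k:=\tfrac12(e_k^*,e_k^*),\quad z_k:=4^{-k}e,\quad r_k:=16^{-k},\quad d_k(z):=\|z-z_k\|,$$

where $e_k^*$ are the coordinate functionals. Define

$$D_k^\pm:=\{z\mid-d_k(z)<\pm k\langle w_k,z-z_k\rangle<r_k-2d_k(z)\}.$$

These sets are open and lie in $z_k+r_k\mathbb B$, and the balls $z_k+2r_k\mathbb B$ are disjoint. Let $\Omega_\pm$ be the complement of $\bigcup_kD_k^\pm$. Each $z_k$ is an isolated point of $\Omega_+\cap\Omega_-$, so $N(0;\Omega_+\cap\Omega_-)$ is the whole dual.

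A point $z\in\Omega_\pm\cap(z_k+r_k\mathbb B)$ violates one of the inequalities defining $D_k^\pm$. For a suitable $w\in\{w_k,-w_k\}$, so does $z+h$ whenever $\langle w,h\rangle+2\|h\|/k\le0$. By (1.7),

$$\widehat N_\varepsilon(z;\Omega_\pm)\subset[0,\infty)\big(w+\tfrac2k\mathbb B^*\big)+\varepsilon\mathbb B^*.$$

All other nonzero points of $\Omega_\pm$ are interior. Every ray from $0$, except the one through $e$, has an initial segment in $\Omega_\pm$. Hence $\varepsilon$-normals at these remaining points, including $0$, have norm at most $\varepsilon$.

Every asymptotically normal sequence at $0$ thus has the form $t_nw_{k_n}+o(1)$, with $t_n$ bounded and $k_n\to\infty$. Both sets are PSNC with respect to each factor, and $N(0;\Omega_\pm)=\{0\}$. So (1.3) holds and (1.4) fails.

## 4. Calculus without strong PSNC

We first consider the preservation of normal compactness. For subsmooth sets and suitable factors, the next result removes the strong PSNC assumption from the PSNC case of [16, Theorem 2.1].

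**Theorem 4.1.** *Let each factor in (1.1) be separable or reflexive, and let $I_1\cup I_2=J$. Let $\Omega_1,\Omega_2$ be closed and subsmooth at a common point $\bar x$. Assume that:*

(i) *$\Omega_i$ is PSNC at $\bar x$ with respect to $I_i$ $(i=1,2)$;*

(ii) *$X_i$ and $X_j$ are conically incomparable whenever $i\notin I_1$ and $j\notin I_2$;*

(iii) *the qualification condition (1.3) holds.*

*Then $\Omega_1\cap\Omega_2$ is PSNC at $\bar x$ with respect to $I_1\cap I_2$.*

*Proof.* Every compatible set meets both $J\setminus I_1$ and $J\setminus I_2$, so the sets are transversal by Theorem 3.4.

Let $(z_k)$ be weak-star null and asymptotically normal to the intersection, with $\|\pi_jz_k\|\to0$ for $j\notin I_1\cap I_2$. Write $z_k=u_k+v_k$ as in Theorem 2.3. By (1.3) and Theorem 2.2, $(u_k,v_k)$ is weak-star null. If it is not norm null, a normalized subsequence is critical for

$$p(u,v):=\sigma_{K_1}(u)+\sigma_{K_2}(v)+\sum_{j\notin I_1\cap I_2}\|\pi_j(u+v)\|,$$

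where $K_1,K_2$ are models of the two sets.

Apply Lemma 3.2(b) to the $2m$ factors of $X\times X$. Let $S_1,S_2\subset J$ be the supports of the two halves of the resulting sequence. They are not both empty, and $\{X_j\mid j\in S_1\cup S_2\}$ is conically comparable.

The last term of $p$ shows that $S_1$ and $S_2$ agree outside $I_1\cap I_2$. By (i), a nonempty $S_i$ meets $J\setminus I_i$. Hence both are nonempty, and their union meets both $J\setminus I_1$ and $J\setminus I_2$. This contradicts (ii), so $\|z_k\|\to0$. □

Under a one-sided version of incomparability, PSNC and strong PSNC coincide for subsmooth sets.

**Theorem 4.2.** *Let each of $X,Y$ be separable or reflexive. The following are equivalent:*

(a) *there are no weak-star null sequences $(u_k)\subset X^*$ and $(v_k)\subset Y^*$ with $\|u_k\|=1$ and $\|\sum a_ku_k\|\le\|\sum a_kv_k\|$ for all finitely supported $a_k\ge0$;*

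(b) *every closed subset of $X\times Y$ that is subsmooth and PSNC with respect to $X$ at a point is strongly PSNC with respect to $X$ there;*

(c) *assertion (b) holds for closed convex sets.*

*Proof.* (a)⇒(b). Suppose that a set as in (b), with model $K$, is not strongly PSNC. Then there is a $\sigma_K$-critical sequence $(u_k,v_k)$ with $\inf\|u_k\|>0$. Pass to the subsequence given by Lemma 3.2(a).

For some $L$, the inequality $\|u\|\le L\|v\|$ holds on one of its tail cones. Otherwise these cones would contain a critical sequence whose $Y^*$-component tends to zero in norm, contradicting PSNC. For large $k$, the sequences $u_k/\|u_k\|$ and $Lv_k/\|u_k\|$ now violate (a).

The implication (b)⇒(c) is immediate. If (a) fails, normalize $(u_k,v_k)$ and pass to a conically null subsequence by Lemma 3.2(a), with $p=0$. Apply Lemma 3.3 with $S$ consisting of the factor $Y$. The resulting convex set is PSNC with respect to $X$ by (ii), but not strongly PSNC by (i). □

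For $X=\ell_p$ and $Y=\ell_q$ with $1<p,q<\infty$, condition (a) holds exactly when $p>q$. Sufficiency follows as in Proposition 3.6(i), and the unit vectors give necessity. For the graph of a linear operator, the conclusion is Pitt's theorem. When $p>q$, Theorem 4.2 and [16, Theorem 3.1] also show that (1.3) implies (1.4) if one set is subsmooth and PSNC with respect to $\ell_p$, while the other is merely closed and PSNC with respect to $\ell_q$.

We finish with sum rules. For $F\colon X\rightrightarrows Y$, write

$$D^*F(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in N((x,y);\operatorname{gph}F)\}.$$

A multifunction $M$ is *inner semicompact* at $\bar z$ if, whenever $z_k\to\bar z$ and $M(z_k)\ne\emptyset$, some selection from the sets $M(z_k)$ has a convergent subsequence. The reduction to an intersection below is the one used in [16].

**Theorem 4.3.** *Let $X=X_1\times X_2$ with $X_1,X_2$ conically incomparable, and let $Y$ be any Banach space. Let $F_1,F_2\colon X\rightrightarrows Y$ have closed graphs, and let $\bar y\in(F_1+F_2)(\bar x)$. Suppose that*

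$$M(x,y):=\{(y_1,y_2)\in F_1(x)\times F_2(x)\mid y_1+y_2=y\}$$

*is inner semicompact at $(\bar x,\bar y)$, and that for every $(\bar y_1,\bar y_2)\in M(\bar x,\bar y)$:*

(i) *$\operatorname{gph}F_i$ is subsmooth and PSNC with respect to $X_i$ at $(\bar x,\bar y_i)$ $(i=1,2)$;*

(ii) *$D^*F_1(\bar x,\bar y_1)(0)\cap[-D^*F_2(\bar x,\bar y_2)(0)]=\{0\}$.*

*Then, for all $y^*\in Y^*$,*

$$D^*(F_1+F_2)(\bar x,\bar y)(y^*)\subset\bigcup_{(\bar y_1,\bar y_2)\in M(\bar x,\bar y)}\big[D^*F_1(\bar x,\bar y_1)(y^*)+D^*F_2(\bar x,\bar y_2)(y^*)\big].$$

*Proof.* Let $x^*$ belong to the left side. Choose $\varepsilon_k$-normals $(x_k^*,-y_k^*)$ to $\operatorname{gph}(F_1+F_2)$ at $(x_k,y_k)\to(\bar x,\bar y)$, with $\varepsilon_k\downarrow0$ and weak-star limit $(x^*,-y^*)$. Along a subsequence, there are $(y_{1k},y_{2k})\in M(x_k,y_k)$ converging to some $(\bar y_1,\bar y_2)\in M(\bar x,\bar y)$.

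Put $\Omega_i:=\{(x,y_1,y_2)\mid y_i\in F_i(x)\}$. Then $(x_k^*,-y_k^*,-y_k^*)$ is a $2\varepsilon_k$-normal to $\Omega_1\cap\Omega_2$ at $(x_k,y_{1k},y_{2k})$. Thus

$$(x^*,-y^*,-y^*)\in N((\bar x,\bar y_1,\bar y_2);\Omega_1\cap\Omega_2).$$

Both sets are subsmooth at this point, and (ii) gives (1.3). Each is strongly PSNC with respect to the copy of $Y$ that it leaves unconstrained. A compatible set of factors therefore contains neither copy of $Y$, and by (i) it must consist of $X_1$ and $X_2$. Theorem 3.4 splits the displayed normal as $(x_1^*,-y^*,0)+(x_2^*,0,-y^*)$, with $x_i^*\in D^*F_i(\bar x,\bar y_i)(y^*)$. □

For $\varphi\colon X\to(-\infty,\infty]$, let $E_\varphi$ be the multifunction with graph $\operatorname{epi}\varphi$. The subdifferentials $\partial\varphi(\bar x)$ and $\partial^\infty\varphi(\bar x)$ are the values of $D^*E_\varphi(\bar x,\varphi(\bar x))$ at $1$ and $0$.

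**Theorem 4.4.** *Consider lower semicontinuous functions $\varphi_1,\varphi_2$ on $X_1\times X_2$, finite at $\bar x$, such that:*

(i) *$\operatorname{epi}\varphi_i$ is subsmooth and PSNC with respect to $X_i$ at $(\bar x,\varphi_i(\bar x))$ $(i=1,2)$;*

(ii) *$\partial^\infty\varphi_1(\bar x)\cap[-\partial^\infty\varphi_2(\bar x)]=\{0\}$.*

*The inclusion*

$$\partial(\varphi_1+\varphi_2)(\bar x)\subset\partial\varphi_1(\bar x)+\partial\varphi_2(\bar x)$$

*holds for all such pairs if and only if $X_1$ and $X_2$ are conically incomparable. The same is true with $\partial^\infty$ in place of $\partial$.*

*Proof.* For sufficiency, apply Theorem 4.3 to $F_i=E_{\varphi_i}$ with $\bar y=\varphi_1(\bar x)+\varphi_2(\bar x)$. If $(x_k,y_k)\to(\bar x,\bar y)$ in the epigraph of the sum, lower semicontinuity gives

$$M(x_k,y_k)\ni\big(\varphi_1(x_k),\,y_k-\varphi_1(x_k)\big)\to\big(\varphi_1(\bar x),\varphi_2(\bar x)\big).$$

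This proves inner semicompactness, and the limit is the only point of $M(\bar x,\bar y)$. For necessity, take the indicator functions of the convex counterexample in Theorem 3.5. □

**Remark 4.5.** If all factors are infinite-dimensional Hilbert spaces or spaces $L^p[0,1]$ with $1<p<\infty$, condition (a) of Theorem 3.4 holds only when there is no compatible set. The same is true if all factors are nonreflexive Asplund spaces. In these products the geometry permits no weakening of the assumptions, even for convex sets.

**Remark 4.6.** Theorem 4.1 covers only the PSNC case of the preservation rule in [16, Theorem 2.1], and we make no claim about deleting strong PSNC from its general form. We also leave open whether Proposition 3.6(iv) holds for reflexive spaces without unconditional bases.
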